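\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

\title{A Dimension-free Bernstein Inequality for Sums of Dependent Matrices and Operators under Rio's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
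\maketitle

\begin{abstract}
Nakakita, Alquier and Imaizumi stated a dimension-free deviation bound for bounded random matrices satisfying Rio's weak dependence condition. Their corrigendum withdraws it and assumes a log-Sobolev inequality instead. We determine what is true under the original hypotheses: the matrix Bernstein inequality with effective rank holds as for independent matrices, with Rio's coefficient added to the bound on the summands. No mixing, Markov property or decay rate is needed, and no logarithm of the sample size appears. The bound has the optimal order whenever it guarantees a small relative error, and it extends to heavy-tailed operators. It fails if Rio's condition is imposed only on scalar projections of the matrices. The main step is a dimension-free matrix Carleson embedding under Rio's condition, which we combine with Stahl's theorem on the trace exponential.
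\end{abstract}

\section{Introduction}

Let $M_1,\ldots,M_n$ be dependent positive semi-definite $p\times p$ random matrices with $\E[M_\ell]=\Sigma$ and $\|M_\ell\|\le\kappa^2$. Suppose that conditioning on the past changes the expectation of any $1$-Lipschitz function of the future by at most $\Gamma$. This is the condition of \citet{rio}, recalled in Assumption~\ref{asm:rio}. Theorem~4 of \citet{nai24} asserted that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:withdrawn}
\left\|\frac1n\sum_{\ell=1}^nM_\ell-\Sigma\right\|\le4\sqrt2\,\|\Sigma\|(\kappa^2+\Gamma)\sqrt{\frac{4\er(\Sigma)+t}{n}},
\end{equation}
where $\er(\Sigma)=\tr(\Sigma)/\|\Sigma\|$ is the effective rank. The corrigendum \citep{nai25} identifies an error in the proof. It gives a different theorem, for sample covariance matrices of data whose whitened joint law satisfies a log-Sobolev inequality. This excludes discrete and heavy-tailed data, both of which the original work allowed.

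Inequality \eqref{eq:withdrawn} cannot hold as written: multiplying the matrices by $s$ multiplies the left side by $s$ and the right side by $s^2$. We therefore ask for the correct bound under its hypotheses.

For independent matrices, the answer is the matrix Bernstein inequality \citep{tropp12}, in which \citet{minsker} replaced the dimension by the effective rank. \citet{mtr} sharpen this inequality and its martingale version, and \citet{jmsw} treat independent heavy-tailed summands. Under dependence, \citet{bmy} prove a Bernstein inequality for geometrically $\beta$-mixing matrices, and \citet{hanli} adapt it to geometric $\tau$-dependence. Both inequalities involve $p$ and logarithmic factors in $n$. Their hypotheses are not comparable with Rio's: they control dependence only on average, but require geometric decay. Other results use the Markov property, together with a spectral gap \citep{glss,nsw} or positive curvature \citep{zanetti}.

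Under Rio's condition itself, the martingale decomposition of \citet{gordin} and the matrix Azuma inequality \citep{tropp12} give a bound of order $(\kappa^2+\Gamma)\sqrt{(\log(2p)+t)/n}$. For covariance matrices, $\kappa^2\ge\tr(\Sigma)$. This bound thus needs at least $\er(\Sigma)^2\log p$ observations for a small relative error, whereas about $\er(\Sigma)\log\er(\Sigma)$ independent observations suffice when $\kappa^2\asymp\tr(\Sigma)$.

\subsection{Focus and Result}

We prove that, under exactly the hypotheses of \eqref{eq:withdrawn}, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:answer}
\left\|\frac1n\sum_{\ell=1}^nM_\ell-\Sigma\right\|\le C\sqrt{\frac{(\kappa^2+\Gamma)\|\Sigma\|\{\log(2\er(\Sigma))+t\}}{n}}+C\frac{(\kappa^2+\Gamma)\{\log(2\er(\Sigma))+t\}}{n},
\end{equation}
where $C$ is universal. Dependence only changes $\kappa^2$ into $\kappa^2+\Gamma$. This is a special case of a Bernstein inequality for symmetric, possibly indefinite, matrices (Theorem~\ref{thm:main}). To our knowledge, \eqref{eq:answer} is new even with $p$ in place of $\er(\Sigma)$.

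There is a noncommutative obstruction to proving \eqref{eq:answer} by the usual methods. They use Rio's condition either to bound the conditional mean of the future sum, or through the scalar sequences $(u^\top M_\ell v)_\ell$. We show that this information is insufficient (Proposition~\ref{prop:scalar}). The reason is that the matrix Carleson embedding theorem is not dimension-free \citep{ntv,nptv}.

Our proof has two main ingredients. The first is that Rio's condition, used for all Lipschitz functions of the matrices, does give a dimension-free Carleson embedding for predictable paths of H\"older exponent $1/2$. The square root of the exponential of an increasing matrix process is such a path. This controls an exponential moment of a block of summands at one fixed value of the parameter. The second ingredient is the theorem of \citet{stahl}, formerly the Bessis--Moussa--Villani conjecture. It transfers this bound to all smaller values of the parameter, with the quadratic dependence that a Bernstein inequality requires.

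\subsection{Organization}

Section~\ref{sec:setting} gives the assumption and examples. Section~\ref{sec:result} states the upper and lower bounds, and Section~\ref{sec:application} applies them to covariance estimation. The upper bounds are proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} discusses limitations. The appendices verify the examples and the lower bounds.

\subsection{Notation}

Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices, with the semi-definite order $\preceq$. For $M\in\mathcal S$, put $|M|=(M^2)^{1/2}$. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, $\langle A,B\rangle=\tr(A^\top B)$, and $\fro{A}^2=\langle A,A\rangle$. For $Q\succeq0$ with $Q\ne0$, put $\er(Q)=\tr(Q)/\|Q\|\ge1$. We abbreviate $\E[\,\cdot\mid\mF_\ell]$ to $\E_\ell$. The letters $C,C_0,C_1,C_2,c_0$ denote positive universal constants, and $C$ may change from line to line.

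\section{Dependent Matrices under Rio's Condition}\label{sec:setting}

\subsection{Setup}

Let $M_1,\ldots,M_n$ be integrable random elements of $\mathcal S$, adapted to a filtration $(\mF_\ell)_{\ell=0}^n$ with $\mF_0$ trivial. Stationarity is not assumed. A function on $\mathcal S^m$ is called $1$-Lipschitz if it is so for the metric $\sum_{i=1}^m\|A_i-B_i\|$.

\begin{assumption}[Rio's condition]\label{asm:rio}
There is $\Gamma\ge0$ such that, for all $1\le\ell<n$ and all $1$-Lipschitz $g:\mathcal S^{n-\ell}\to\R$,
\[
\big|\E_\ell[g(M_{\ell+1},\ldots,M_n)]-\E[g(M_{\ell+1},\ldots,M_n)]\big|\le\Gamma\quad\text{almost surely.}
\]
\end{assumption}

For the natural filtration, this is Assumption~1 of \citet{nai24}, with $\Gamma$ denoted there by $\Gamma_n$. Independent matrices satisfy it with $\Gamma=0$. For random operators on a separable Hilbert space $\mathbb H$, we only require it for every compression to a finite-dimensional subspace, with the same $\Gamma$.

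\subsection{Examples}

\begin{example}[Causal Bernoulli shifts with heavy-tailed noise]\label{ex:cbs}
This is the main model of \citet{nai24}. Let $(\xi_\ell)$ and $(\varepsilon_\ell)$ be independent i.i.d.\ sequences in $\mathbb H$ with $\|\xi_\ell\|\le B_\xi$ and $\E\|\varepsilon_0\|^2<\infty$. Put
\[
X_\ell=f(\xi_\ell,\xi_{\ell-1},\ldots),\qquad Y_\ell=X_\ell+\varepsilon_\ell,\qquad M_\ell=Y_\ell Y_\ell^\top,
\]
where $\|X_\ell\|\le B_X$ and $\|f(a_0,a_1,\ldots)-f(b_0,b_1,\ldots)\|\le\sum_{i\ge0}\alpha_i\|a_i-b_i\|$. Such processes need not be strongly mixing \citep{andrews}.
\end{example}

\begin{example}[Uniform mixing]\label{ex:phi}
Let $\|M_\ell\|\le\kappa^2$, and let $\varphi(k)$ be the uniform mixing coefficients of $(M_\ell)$.
\end{example}

\begin{example}[Contracting Markov chains]\label{ex:markov}
Let $(X_\ell)$ be a Markov chain on a complete separable metric space of diameter $D$. Assume that each transition kernel contracts the Wasserstein distance $W_1$ by a factor $1-\gamma<1$. Put $M_\ell=f_\ell(X_\ell)$, where $f_\ell$ is $\Lambda$-Lipschitz for the operator norm.
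\end{example}

\begin{proposition}\label{prop:examples}
In Examples~\ref{ex:cbs}, \ref{ex:phi} and~\ref{ex:markov}, Assumption~\ref{asm:rio} holds with, respectively,
\[
\Gamma=4B_\xi(B_X+\E\|\varepsilon_0\|)\sum_{i\ge1}i\alpha_i,\qquad\Gamma=2\kappa^2\sum_{k=1}^{n-1}\varphi(k),\qquad\Gamma=\frac{\Lambda D}{\gamma}.
\]
\end{proposition}

\section{Main Results}\label{sec:result}

\subsection{Results on $p$-Dimensional Matrices}

\subsubsection{Bounded Case}

For $p=1$, Assumption~\ref{asm:rio} gives $\mathrm{Var}(\sum_\ell M_\ell)\le\sum_\ell\E[M_\ell^2+2\Gamma|M_\ell|]$. The same expression serves as a variance proxy for matrices.

\begin{theorem}[Bernstein inequality under Rio's condition]\label{thm:main}
Suppose that Assumption~\ref{asm:rio} holds and that, for some $\kappa>0$, some $V\ne0$ and all $\ell$,
\[
\|M_\ell\|\le\kappa^2\quad\text{almost surely},\qquad\E\big[M_\ell^2+\Gamma|M_\ell|\big]\preceq V.
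\]
Then, for all $t\ge0$, with probability at least $1-e^{-t}$,
\[
\left\|\frac1n\sum_{\ell=1}^n(M_\ell-\E M_\ell)\right\|\le C\sqrt{\frac{\|V\|\{\log(2\er(V))+t\}}{n}}+C\frac{(\kappa^2+\Gamma)\{\log(2\er(V))+t\}}{n}.
\]
In particular, if $M_\ell\succeq0$ and $\E M_\ell=\Sigma\ne0$, the choice $V=(\kappa^2+\Gamma)\Sigma$ gives \eqref{eq:answer}.
\end{theorem}

Assumption~\ref{asm:rio} is invariant under deterministic translations, so the theorem may also be applied to the centered matrices. For i.i.d.\ summands, it then reduces to the inequality of \citet{minsker}, up to constants.

\begin{remark}[Comparison]
In the setting of \eqref{eq:answer}, both $\|\Sigma\|$ and the left side are at most $\kappa^2$. Hence the left side is at most $C(\kappa^2+\Gamma)\sqrt{\{\log(2\er(\Sigma))+t\}/n}$ with probability at least $1-e^{-t}$. Thus \eqref{eq:withdrawn} is true up to a constant once its factor $\|\Sigma\|$ is deleted, and the effective rank may then be replaced by its logarithm.
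\end{remark}

\subsubsection{Heavy-Tailed Case}

Put $S_\ell(\tau)=\Pr(\|M_\ell\|>\tau)$.

\begin{corollary}\label{cor:heavy}
Suppose that Assumption~\ref{asm:rio} holds and that $\E[M_\ell^2+\Gamma|M_\ell|]\preceq V\ne0$ for all $\ell$. Then, for all $t\ge0$ and $\tau>0$, with probability at least $1-e^{-t}-\sum_{\ell=1}^nS_\ell(\tau)$,
\[
\left\|\frac1n\sum_{\ell=1}^n(M_\ell-\E M_\ell)\right\|\le C\sqrt{\frac{\|V\|\{\log(2\er(V))+t\}}{n}}+C\frac{(\tau+\Gamma)\{\log(2\er(V))+t\}}{n}.
\]
\end{corollary}

In Corollary~5 of \citet{nai24}, which relied on \eqref{eq:withdrawn}, the level $\tau$ multiplies $n^{-1/2}$ and there is an additional bias term. Here $\tau$ multiplies $n^{-1}$, and there is no bias term.

\subsection{Result on Infinite-Dimensional Operators}

\begin{corollary}\label{cor:operator}
Corollary~\ref{cor:heavy} holds for positive semi-definite random operators on a separable Hilbert space, provided that $V$ is of trace class.
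\end{corollary}

\subsection{Optimality}

The first term of \eqref{eq:answer} cannot be improved in any of its parameters. The following range includes the regime of small relative error, and in this range the second term is at most a constant times the first.

\begin{proposition}\label{prop:lower}
Let $m$ divide $n$, let $\Gamma=(m-1)\kappa^2$, and let $0<\mu\le\kappa^2/2$. There is a sequence satisfying the hypotheses of \eqref{eq:answer} with $\Sigma=\mu I_p$ and with the following property. If $t\ge0$ and $27\le\log p+t\le2n\mu/(\kappa^2+\Gamma)$, then, with probability at least $e^{-t}/2$,
\[
\left\|\frac1n\sum_{\ell=1}^nM_\ell-\Sigma\right\|\ge\frac13\sqrt{\frac{(\kappa^2+\Gamma)\|\Sigma\|\{\log\er(\Sigma)+t\}}{n}}.
\]
\end{proposition}

Next, Assumption~\ref{asm:rio} cannot be replaced by its scalar consequences.

\begin{proposition}\label{prop:scalar}
For each $n\ge2$, there are adapted positive semi-definite matrices of size $p=n^2$, with $\|M_\ell\|\le3$ and $\E M_\ell=\Sigma=I_p/n$, such that:
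\begin{enumerate}
\item[(i)] for all unit vectors $u,v$, the real sequence $(u^\top M_\ell v)_\ell$ satisfies Assumption~\ref{asm:rio} with $\Gamma=28$, relative to the whole filtration $(\mF_\ell)$;
\item[(ii)] $\|\sum_{\ell=1}^n(M_\ell-\Sigma)\|\ge\frac12\log^2(n/2)-1$ almost surely.
\end{enumerate}
\end{proposition}

With these parameters, \eqref{eq:answer} would bound the median of the norm in (ii) by $C\log n$. Since (i) implies $\|\sum_{k>\ell}(\E_\ell M_k-\Sigma)\|\le28$, a bounded remainder in Gordin's decomposition does not suffice either.

\section{Application to Covariance Operator Estimation}\label{sec:application}

In Example~\ref{ex:cbs}, put $\Sigma=\E[Y_1Y_1^\top]\ne0$ and $\widehat\Sigma=n^{-1}\sum_{\ell=1}^nY_\ell Y_\ell^\top$. Assume that $\sum_ii\alpha_i<\infty$, and take $\Gamma$ from Proposition~\ref{prop:examples}.

\begin{proposition}\label{prop:cov}
Suppose that $\E\langle Y_1,u\rangle^4\le K\langle u,\Sigma u\rangle^2$ for all $u\in\mathbb H$, and that $\E\|Y_1\|^{2b}<\infty$ for some $b\ge2$. For all $\delta\in(0,1/2)$, with probability at least $1-2\delta$,
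\[
\|\widehat\Sigma-\Sigma\|\le C\sqrt{\frac{(K\tr(\Sigma)+\Gamma)\|\Sigma\|\log(2\er(\Sigma)/\delta)}{n}}+C\left\{\left(\frac{n\E\|Y_1\|^{2b}}{\delta}\right)^{1/b}+\Gamma\right\}\frac{\log(2\er(\Sigma)/\delta)}{n}.
\]
\end{proposition}

\begin{proof}
Expanding $\|Y_1\|^2$ in an orthonormal basis and using the Cauchy--Schwarz inequality gives $\E M_\ell^2=\E[\|Y_1\|^2Y_1Y_1^\top]\preceq K\tr(\Sigma)\Sigma$. Apply Corollary~\ref{cor:operator} with $V=(K\tr(\Sigma)+\Gamma)\Sigma$, $t=\log(1/\delta)$ and $\tau=(n\E\|Y_1\|^{2b}/\delta)^{1/b}$.
\end{proof}

At a fixed confidence level, the rate is $n^{-1/2}$ under fourth moments alone. Under the same moment bound, the inequality claimed by \citet{nai24} would give $n^{1/b-1/2}$. If $K=O(1)$ and $\Gamma=O(\tr(\Sigma))$, the first term has order $\|\Sigma\|\sqrt{\er(\Sigma)\log(2\er(\Sigma))/n}$. This is the rate of \citet{rudelson} for independent vectors, with the effective rank in place of the dimension.

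\section{Proofs for Main Results in Section~\ref{sec:result}}\label{sec:proof}

\subsection{Outline}

We use the decomposition
\begin{equation}\label{eq:doob}
\sum_{k=1}^n(M_k-\E M_k)=\sum_{k=1}^n(M_k-\E_{k-1}M_k)+\sum_{k=1}^n(\E_{k-1}M_k-\E M_k).
\end{equation}
The main task is to bound the second, predictable sum. After some preliminaries, Section~\ref{sec:embedding} proves the Carleson embedding, and Section~\ref{sec:predictable} deduces a deviation bound for predictable sums. In Section~\ref{sec:bounded}, the same bound applied to $(M_k^2)$ controls the quadratic variation of the first sum in \eqref{eq:doob}.

\subsection{Preliminary Results}

The first lemma is a known form of Kantorovich--Rubinstein duality \citep{dpr}.

\begin{lemma}[Coupling]\label{lem:coupling}
Assumption~\ref{asm:rio} holds if and only if, on an extension of the probability space, there is for each $1\le j\le n$ a copy $(M_k^{(j)})_{k=j}^n$ of $(M_k)_{k=j}^n$ that is independent of $\mF_{j-1}$ and satisfies
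\begin{equation}\label{eq:coupling}
\sum_{k=j}^n\E_{j-1}\|M_k-M_k^{(j)}\|\le\Gamma\quad\text{almost surely.}
\end{equation}
\end{lemma}

\begin{proof}
Such copies clearly give Assumption~\ref{asm:rio}. Conversely, take $M_k^{(1)}=M_k$, and let $j\ge2$. The $1$-Lipschitz functions vanishing at the origin are separable for locally uniform convergence. By dominated convergence and duality, the conditional law of $(M_k)_{k\ge j}$ given $\mF_{j-1}$ is therefore almost surely within $W_1$-distance $\Gamma$ of the unconditional law. Choose optimal plans measurably \citep[Corollary~5.22]{villani}. Sample the second coordinate given the first, using an independent uniform variable.
\end{proof}

Let $M,M'\in\mathcal S$ and $\delta=\|M-M'\|$. Then $M^2\preceq2(M')^2+2\delta^2I$, and operator monotonicity of the square root gives
\begin{equation}\label{eq:modulus}
|M|\preceq\sqrt2\,(|M'|+\delta I).
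\end{equation}
If $\|\E|M_k|\|\le\mu$ for all $k$, then \eqref{eq:coupling} and \eqref{eq:modulus} yield, for $0\le\ell\le\ell+m\le n$,
\begin{equation}\label{eq:conditional}
\sum_{k>\ell}\|\E_\ell M_k-\E M_k\|\le\Gamma,\qquad\sum_{k=\ell+1}^{\ell+m}\E_\ell|M_k|\preceq\sqrt2\,(\Gamma+m\mu)I.
\end{equation}

Following \citet{minsker}, put $\psi(s)=e^s-1-s$ and $\Psi(H)=\tr\psi(H)\ge0$. Since $\psi(s)\ge e^s/2$ for $s\ge2$, every random $H\in\mathcal S$ satisfies
\begin{equation}\label{eq:markov}
\Pr(\lambda_{\max}(H)\ge s)\le2e^{-s}\,\E\Psi(H)\qquad(s\ge2).
\end{equation}
We will use that $\tr\exp$ is convex and monotone on $\mathcal S$, and that $\psi(s)/s^2$ is increasing on $\R$.

\begin{lemma}\label{lem:perturb}
If $H,E\in\mathcal S$ and $\|E\|\le1$, then $\Psi(H+E)\le7\Psi(H)+3\fro{E}^2$.
\end{lemma}

\begin{proof}
By the Weyl and Hoffman--Wielandt inequalities, it suffices to prove $\psi(\alpha+\epsilon)\le7\psi(\alpha)+3\epsilon^2$ for $\alpha\in\R$ and $|\epsilon|\le1$. We have
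\[
\psi(\alpha+\epsilon)=\psi(\alpha)+\psi(\epsilon)+(e^\alpha-1)(e^\epsilon-1),\qquad\psi(\epsilon)\le\epsilon^2,\qquad|e^\epsilon-1|\le2|\epsilon|.
\]
If $|\alpha|\le1$, the product is at most $2\alpha^2+2\epsilon^2\le6\psi(\alpha)+2\epsilon^2$. If $|\alpha|>1$, then $|e^\alpha-1|\le3\psi(\alpha)$, so the product is at most $6\psi(\alpha)$.
\end{proof}

Stahl's theorem \citep{stahl,eremenko} states that, for $H,D\in\mathcal S$, there is a finite positive measure $\nu$ on $[\lambda_{\min}(D),\lambda_{\max}(D)]$ such that $\tr e^{H+\theta D}=\int e^{\theta s}\,\nu(\mathrm ds)$ for all $\theta\in\R$.

\begin{lemma}[Rescaling an increment]\label{lem:stahl}
Let $H,D$ be bounded random elements of $\mathcal S$ with $\E[D\mid H]=0$. For $|\theta|\le1$,
\[
\E\Psi(H+\theta D)\le\E\Psi(H)+\theta^2\{\E\Psi(H+D)+\E\Psi(H-D)\}.
\]
\end{lemma}

\begin{proof}
Put $\Delta(\theta)=\tr e^{H+\theta D}-\tr e^H-\theta\tr(De^H)$. For each realization, Stahl's theorem gives $\Delta(\theta)=\int\psi(\theta s)\,\nu(\mathrm ds)$. Since $\psi(\theta s)\le\theta^2\psi(|s|)\le\theta^2\{\psi(s)+\psi(-s)\}$, we obtain $\Delta(\theta)\le\theta^2\{\Delta(1)+\Delta(-1)\}$. Finally, $\E\Delta(\theta)=\E\Psi(H+\theta D)-\E\Psi(H)$ and $\Psi\ge0$.
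\end{proof}

\subsection{A Dimension-free Carleson Embedding}\label{sec:embedding}

\begin{lemma}\label{lem:embedding}
Suppose that Assumption~\ref{asm:rio} holds and $\|\E|M_k|\|\le\mu$ for all $k$. Let $0\le a\le b\le n$. Let $(y_k,\omega_k)_{k=a}^b$ be bounded random elements of $\R^{p\times p}\times\R$ such that $(y_a,\omega_a)=(0,0)$, the pair $(y_k,\omega_k)$ is $\mF_{k-1}$-measurable for $k>a$, and
\[
\fro{y_k-y_j}^2\le\omega_k-\omega_j\qquad(a\le j\le k\le b).
\]
Then, for a universal constant $C_0\ge1$,
\[
\sum_{k=a+1}^b\E\langle y_k,|M_k|y_k\rangle\le C_0\{\Gamma+(b-a)\mu\}\,\E\omega_b.
\]
\end{lemma}

The idea is to write $y_k$ as an integral of averaged past increments, and to test each of them against the copy of $M_k$ that is independent of that part of the past. The coupling errors are then integrated against the clock $\omega$, and \eqref{eq:coupling} sums them without loss.

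\begin{proof}
We may assume that $m:=b-a\ge1$.

(Step 1: change of clock)
Put $T_k=\{1+(k-a)/m\}\omega_k$. Then $T_a=0$, $T_b=2\omega_b$, and, for $j\le k$,
\begin{equation}\label{eq:clock}
T_k-T_j\ge\fro{y_k-y_j}^2,\qquad T_k-T_j\ge\frac{k-j}{2m}T_j.
\end{equation}
Define $y:(-\infty,T_b]\to\R^{p\times p}$ by $y(s)=0$ for $s\le0$, by $y(T_k)=y_k$, and by linear interpolation. This is well defined by \eqref{eq:clock}, and
\begin{equation}\label{eq:holder}
\fro{y(s)-y(s-u)}^2\le\min\{u,s\}\qquad(0\le s\le T_b,\ u\ge0).
\end{equation}
To see this, take an auxiliary variable $\upsilon$ uniform on $[0,1]$. For $s\in(T_{j-1},T_j]$, let $\iota(s)=j$ if $s\ge T_{j-1}+\upsilon(T_j-T_{j-1})$, and $\iota(s)=j-1$ otherwise; let $\iota(0)=a$. Then $\iota$ is nondecreasing, and the average of $(y_{\iota(s)},T_{\iota(s)})$ over $\upsilon$ is $(y(s),s)$. Jensen's inequality and \eqref{eq:clock} give \eqref{eq:holder}.

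(Step 2: a pathwise inequality)
Fix $k$ with $T_k>0$; if $T_k=0$, then $y_k=0$. For $0\le s<T_k$, write $h=T_k-s$ and define
\[
\rho(s)=h\int_{-\infty}^s\frac{y_k-y(v)}{(T_k-v)^2}\diff v,\qquad z(s)=\int_0^\infty\frac{y(s)-y(s-u)}{(h+u)^2}\diff u.
\]
Differentiation and \eqref{eq:holder} give
\begin{equation}\label{eq:curve}
\rho(0)=y_k,\qquad\rho'(s)=-z(s),\qquad\fro{\rho(s)}\le2\sqrt h,\qquad\fro{z(s)}\le\frac{\pi}{2\sqrt h}\le\frac2{\sqrt h}.
\end{equation}
Put $q(s)=\langle\rho(s),|M_k|\rho(s)\rangle$. For $s\in(T_{j-1},T_j)$ with $a<j\le k$, put
\[
\delta_k(s)=\|M_k-M_k^{(j)}\|,\qquad\zeta_k(s)=\langle z(s),|M_k^{(j)}|z(s)\rangle^{1/2}.
\]
Write $|M_k|=M_kO$, where $O$ is orthogonal and commutes with $M_k$. By \eqref{eq:modulus} and \eqref{eq:curve},
\[
\langle O\rho,|M_k^{(j)}|O\rho\rangle\le2(q+4h\delta_k).
\]
The Cauchy--Schwarz inequality therefore yields
\begin{align*}
\langle z,|M_k|\rho\rangle&=\langle z,(M_k-M_k^{(j)})O\rho\rangle+\langle z,M_k^{(j)}O\rho\rangle\\
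&\le4\delta_k+\zeta_k\sqrt{2q+8h\delta_k}\le6\delta_k+h\zeta_k^2+\zeta_k\sqrt{2q}.
\end{align*}
Now $q'=-2\langle z,|M_k|\rho\rangle$, and $q(s)\to0$ as $s\uparrow T_k$. With $q^*=\sup_sq(s)<\infty$ and all integrals taken over $(0,T_k)$, we get
\[
q^*\le12\int\delta_k+2\int h\zeta_k^2+2\sqrt{2q^*}\int\zeta_k\le12\int\delta_k+2\int h\zeta_k^2+\frac{q^*}2+4\left(\int\zeta_k\right)^2.
\]
Moreover, $h\le\sqrt{T_kh}$ and $(\int\zeta_k)^2\le\int h^{-1/2}\int h^{1/2}\zeta_k^2=2\int\sqrt{T_kh}\,\zeta_k^2$. Hence
\begin{equation}\label{eq:pathwise}
\langle y_k,|M_k|y_k\rangle\le24\int_0^{T_k}\delta_k(s)\diff s+20\int_0^{T_k}\sqrt{T_k(T_k-s)}\,\zeta_k(s)^2\diff s.
\end{equation}

(Step 3: the coupling errors)
Since $T_j-T_{j-1}$ is $\mF_{j-1}$-measurable, \eqref{eq:coupling} gives
\begin{equation}\label{eq:first}
\sum_{k=a+1}^b\E\int_0^{T_k}\delta_k(s)\diff s=\sum_{j=a+1}^b\E\Big[(T_j-T_{j-1})\sum_{k=j}^b\|M_k-M_k^{(j)}\|\Big]\le\Gamma\,\E T_b.
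\end{equation}

(Step 4: the independent copies)
Fix $a<j\le k\le b$ and $s>0$, and work on the event $\{T_{j-1}<s<T_j\}\in\mF_{j-1}$. On this event, the path $y$ up to time $s$ is $\mF_{j-1}$-measurable. The matrix $z(s)$ is not, because it involves $h$. We remove this dependence with the second inequality in \eqref{eq:clock}:
\[
h\ge h_0:=T_j-s+\frac{k-j}{2m}T_j>0,\qquad\frac{T_k}{h}=1+\frac sh\le w_{jk}(s):=1+\frac s{h_0}.
\]
Both $h_0$ and $w=w_{jk}(s)$ are $\mF_{j-1}$-measurable. Put $\eta(u)=\fro{\,|M_k^{(j)}|^{1/2}\{y(s)-y(s-u)\}}$. Since $h^{1/2}(h+u)^{-2}\le(h_0+u)^{-3/2}$,
\[
(T_kh)^{1/4}\zeta_k(s)\le w^{1/4}\int_0^\infty\frac{\eta(u)}{(h_0+u)^{3/2}}\diff u.
\]
Independence of $M_k^{(j)}$ from $\mF_{j-1}$ and \eqref{eq:holder} give $\E_{j-1}[\eta(u)^2]\le\mu\min\{u,s\}$. Splitting at $u=s$, we have
\[
\int_0^\infty\frac{\sqrt{\min\{u,s\}}}{(h_0+u)^{3/2}}\diff u\le\log w+2\le8w^{1/8}.
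\]
The conditional Minkowski inequality now shows that, on the event under consideration,
\[
\E_{j-1}\big[\sqrt{T_kh}\,\zeta_k(s)^2\big]\le64\mu\,w_{jk}(s)^{3/4}.
\]
For $k=j$, we have $w_{jj}(s)=T_j/(T_j-s)$, so $\int_{T_{j-1}}^{T_j}w_{jj}^{3/4}\le4T_b$. For $k>j$, we have $w_{jk}\le3m/(k-j)$, so $\sum_{k=j+1}^bw_{jk}^{3/4}\le10m$. By Tonelli's theorem,
\begin{equation}\label{eq:second}
\sum_{k=a+1}^b\E\int_0^{T_k}\sqrt{T_k(T_k-s)}\,\zeta_k(s)^2\diff s\le64\mu\,(4m+10m)\,\E T_b.
\end{equation}
The lemma follows from \eqref{eq:pathwise}, \eqref{eq:first}, \eqref{eq:second} and $T_b=2\omega_b$.
\end{proof}

\subsection{Deviation of Predictable Sums}\label{sec:predictable}

The next result does not require the summands to be bounded.

\begin{proposition}\label{prop:predictable}
Suppose that Assumption~\ref{asm:rio} holds and $\E|M_k|\preceq Q\ne0$ for all $k$. Let $t\ge0$ and $x=\log(2\er(Q))+t$. With probability at least $1-e^{-t}$,
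\[
\left\|\sum_{k=1}^n(\E_{k-1}M_k-\E M_k)\right\|\le C\left(\sqrt{n\Gamma\|Q\|x}+\Gamma x\right).
\]
\end{proposition}

\begin{proof}
If $\Gamma=0$, the sum vanishes by \eqref{eq:conditional}. Let $\Gamma>0$, and put
\[
\mu=\|Q\|,\qquad r=\er(Q),\qquad c_0=\frac1{8C_0},\qquad\lambda_0=\frac{c_0}\Gamma\le\frac1{4\Gamma}.
\]

(Step 1: martingale and blocks)
Define
\[
N_k=\E_{k-1}M_k,\quad\bar N_k=N_k-\E M_k,\quad P_k=\E_{k-1}|M_k|,\quad R_\ell=\sum_{k>\ell}(\E_\ell M_k-\E M_k).
\]
By \eqref{eq:conditional}, all these matrices are bounded, and $\|\bar N_k\|,\|R_\ell\|\le\Gamma$. As in \citet{gordin}, $Z_\ell=\sum_{k\le\ell}\bar N_k+R_\ell$ is a martingale with $Z_0=0$, and $Z_n$ is the sum to be estimated.

Let $L=\lceil\Gamma/\mu\rceil$, $J=\lceil n/L\rceil$ and $a_i=\min\{iL,n\}$. Then $(L-1)\mu\le\Gamma$ and $J-1\le n\mu/\Gamma$. For $1\le i\le J$, put
\[
D_i=Z_{a_i}-Z_{a_{i-1}},\qquad B_i=\sum_{a_{i-1}<k<a_i}N_k,\qquad A_i=\sum_{a_{i-1}<k<a_i}P_k.
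\]
We have $D_i-B_i=\bar N_{a_i}+R_{a_i}-R_{a_{i-1}}-\sum_{a_{i-1}<k<a_i}\E M_k$. Using \eqref{eq:conditional} again,
\begin{equation}\label{eq:blocks}
-A_i\preceq B_i\preceq A_i,\qquad\E_{a_{i-1}}A_i\preceq3\Gamma I,\qquad\|D_i-B_i\|\le4\Gamma.
\end{equation}
We also need Frobenius bounds. Expand the square, and use that $2R_{k-1}-\bar N_k$ is centered and $\mF_{k-1}$-measurable:
\[
\sum_{i=1}^J\E\fro{D_i}^2=\E\fro{Z_n}^2=\sum_{k=1}^n\E\tr\{M_k(2R_{k-1}-\bar N_k)\}\le3\Gamma nr\mu.
\]
In the same way,
\[
\E\fro{B_i}^2=\sum_{a_{i-1}<k<a_i}\E\tr\Big\{M_k\Big(N_k+2\sum_{k<j<a_i}\E_{k-1}M_j\Big)\Big\},
\]
and the matrix in parentheses has norm at most $2\{\Gamma+(L-1)\mu\}\le4\Gamma$. Consequently,
\begin{equation}\label{eq:frobenius}
\sum_{i=1}^J\E\fro{D_i-B_i}^2\le14\Gamma nr\mu,\qquad\sum_{i=1}^J\E\tr A_i\le nr\mu.
\end{equation}

(Step 2: one block at the parameter $\lambda_0$)
Fix $i$, write $a=a_{i-1}$ and $b=a_i-1$, and let $H\in\mathcal S$ be bounded and $\mF_a$-measurable. For $a\le k\le b$, put
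\[
H_k=H+\lambda_0\sum_{j=a+1}^kP_j,\qquad y_k=e^{H_k/2}-e^{H/2},\qquad\omega_k=\tr e^{H_k}-\tr e^H.
\]
For $j\le k$, the Golden--Thompson inequality and $H_k\succeq H_j$ give
\[
\tr(e^{H_k/2}e^{H_j/2})\ge\tr e^{(H_k+H_j)/2}\ge\tr e^{H_j}.
\]
Thus $\fro{y_k-y_j}^2\le\omega_k-\omega_j$. Since $H_k$ is $\mF_{k-1}$-measurable for $k>a$, Lemma~\ref{lem:embedding} applies. By convexity of $\tr\exp$,
\[
\omega_k-\omega_{k-1}\le\lambda_0\tr(P_ke^{H_k})=\lambda_0\fro{P_k^{1/2}(e^{H/2}+y_k)}^2\le2\lambda_0\tr(P_ke^H)+2\lambda_0\langle y_k,P_ky_k\rangle.
\]
Sum over $k$ and use $\E\langle y_k,P_ky_k\rangle=\E\langle y_k,|M_k|y_k\rangle$. Lemma~\ref{lem:embedding} gives
\[
\E\omega_b\le2\lambda_0\E\tr(A_ie^H)+4C_0\lambda_0\Gamma\,\E\omega_b.
\]
As $4C_0\lambda_0\Gamma=1/2$, the last term can be absorbed, as in the scalar lemma of \citet{khas}. The inequality $e^s\le2\psi(s)+2$ and \eqref{eq:blocks} then yield
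\[
\E\omega_b\le4\lambda_0\E\tr(A_ie^H)\le6\E\Psi(H)+8\lambda_0\E\tr A_i.
\]
Since $\pm B_i\preceq A_i$, we have $\Psi(H\pm\lambda_0B_i)\le\Psi(H)+\omega_b+\lambda_0\tr A_i$. Finally, $\lambda_0\|D_i-B_i\|\le1$, so Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:oneblock}
\E\Psi(H\pm\lambda_0D_i)\le49\,\E\Psi(H)+\epsilon_i,\qquad\epsilon_i:=63\lambda_0\E\tr A_i+3\lambda_0^2\E\fro{D_i-B_i}^2.
\end{equation}
By \eqref{eq:frobenius}, $\sum_i\epsilon_i\le74\lambda_0nr\mu$.

(Step 3: all blocks at a smaller parameter)
Let $\lambda=\theta\lambda_0$ with $|\theta|\le1$, and put $\beta_i=\E\Psi(\lambda Z_{a_i})$. Apply Lemma~\ref{lem:stahl} with $H=\lambda Z_{a_{i-1}}$ and $D=\lambda_0D_i$, and then \eqref{eq:oneblock}:
\[
\beta_i\le(1+98\theta^2)\beta_{i-1}+2\theta^2\epsilon_i,\qquad\beta_0=0.
\]
Iterating and using $J-1\le n\mu/\Gamma$, we obtain
\[
\E\Psi(\lambda Z_n)\le148\,\theta^2\lambda_0nr\mu\,\exp(98\theta^2n\mu/\Gamma)\le r\exp(C_1\lambda^2n\Gamma\mu)\qquad(|\lambda|\le\lambda_0),
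\]
where $C_1=148/c_0+98/c_0^2$. Choose $\lambda=\min\{\sqrt{x/(n\Gamma\mu)},\lambda_0\}$. Since $3x\ge3\log2>2$, we may apply \eqref{eq:markov} to $\pm\lambda Z_n$ and get
\[
\Pr\big(\lambda\|Z_n\|\ge(C_1+3)x\big)\le4re^{-3x}\le e^{-t}.
\]
This proves the claim, because $x/\lambda\le\sqrt{n\Gamma\mu x}+\Gamma x/c_0$.
\end{proof}

\subsection{Bounded Case (Theorem~\ref{thm:main})}\label{sec:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=\er(V)$ and $x=\log(2r)+t$.

(Step 1: the predictable sum)
If $\Gamma=0$, the second sum in \eqref{eq:doob} vanishes. Otherwise, Proposition~\ref{prop:predictable} with $Q=V/\Gamma$ bounds its norm by $C(\sqrt{n\|V\|x}+\Gamma x)$, with probability at least $1-e^{-t}$.

(Step 2: the quadratic variation)
Let $U$ be the first sum on the right side of \eqref{eq:doob}, and put
\[
W=\sum_{k=1}^n\E_{k-1}\big[(M_k-\E_{k-1}M_k)^2\big]\preceq\sum_{k=1}^n\E_{k-1}[M_k^2].
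\]
We have $\|M_k^2-(M_k^{(j)})^2\|\le2\kappa^2\|M_k-M_k^{(j)}\|$. By Lemma~\ref{lem:coupling}, $(M_k^2)$ satisfies Assumption~\ref{asm:rio} with constant $2\kappa^2\Gamma$. Proposition~\ref{prop:predictable} with $Q=V$ shows that, with probability at least $1-e^{-t}$,
\[
\|W\|\le\sigma^2:=C_2(n\|V\|+\kappa^2\Gamma x),\qquad C_2\ge1.
\]

(Step 3: the martingale)
We follow the argument of \citet{minsker}. Let $\lambda=\min\{\sqrt x/\sigma,1/(2\kappa^2)\}$ and $H_\pm=\pm\lambda U-\lambda^2W$. The increments of $\lambda U$ have norm at most $1$. The supermartingale inequality of \citet{tropp11} therefore gives $\E\tr\exp(\pm\lambda U-\psi(1)\lambda^2W)\le p$. Since $\psi(1)\le1$, we have $\E\tr e^{H_\pm}\le p$, and so
\[
\E\Psi(H_\pm)\le-\E\tr H_\pm=\lambda^2\E\tr W\le\lambda^2nr\|V\|\le rx.
\]
If $\lambda\|U\|\ge5x$ and $\|W\|\le\sigma^2$, then one of $H_\pm$ has an eigenvalue at least $4x$. By \eqref{eq:markov}, this has probability at most $4rxe^{-4x}\le e^{-t}$. Moreover,
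\[
x/\lambda\le\sigma\sqrt x+2\kappa^2x\le C\big\{\sqrt{n\|V\|x}+(\kappa^2+\Gamma)x\big\}.
\]
The three steps give the stated bound with probability at least $1-3e^{-t}$. Replacing $t$ by $t+\log3$ only changes $C$.
\end{proof}

\subsection{Heavy-Tailed Case (Corollary~\ref{cor:heavy})}

Truncation of eigenvalues is not Lipschitz for the operator norm uniformly in $p$, because the matrix absolute value is not \citep{kato}. We truncate radially instead.

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
We may assume that $\sum_\ell S_\ell(\tau)\le1$. Put $\widetilde M_\ell=\min\{1,\tau/\|M_\ell\|\}M_\ell$. Radial retraction onto a ball is $2$-Lipschitz in any normed space, so $(\widetilde M_\ell)$ satisfies Assumption~\ref{asm:rio} with constant $2\Gamma$. Also, $\E[\widetilde M_\ell^2+2\Gamma|\widetilde M_\ell|]\preceq2V$. Thus Theorem~\ref{thm:main} applies to $(\widetilde M_\ell)$ with $\kappa^2=\tau$.

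Outside an event of probability at most $\sum_\ell S_\ell(\tau)$, we have $\widetilde M_\ell=M_\ell$ for all $\ell$. It remains to compare the means. For every unit vector $u$,
\[
|u^\top\E[M_\ell-\widetilde M_\ell]u|\le\E\big[|u^\top M_\ell u|\,\mathbf 1\{\|M_\ell\|>\tau\}\big]\le\sqrt{\|V\|S_\ell(\tau)}.
\]
The average of the right side over $\ell$ is at most $\sqrt{\|V\|/n}$, which the first term of the bound absorbs.
\end{proof}

\subsection{Infinite-Dimensional Case (Corollary~\ref{cor:operator})}

\begin{proof}[Proof of Corollary~\ref{cor:operator}]
Let $\Pi_d$ be finite-rank orthogonal projections increasing to the identity. Since $M_\ell\succeq0$, we have $|\Pi_dM_\ell\Pi_d|=\Pi_dM_\ell\Pi_d$. Also, $(\Pi_dM_\ell\Pi_d)^2\preceq\Pi_dM_\ell^2\Pi_d$ and $\|\Pi_dM_\ell\Pi_d\|\le\|M_\ell\|$. For large $d$, Corollary~\ref{cor:heavy} therefore applies to the compressed sequence with $V_d=\Pi_dV\Pi_d$. As $d\to\infty$, we have $\|V_d\|\to\|V\|$ and $\er(V_d)\to\er(V)$, and the norm of the compressed deviation increases to the norm of the full deviation. Apply Fatou's lemma to the indicators of the events on which the bounds fail.
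\end{proof}

\section{Conclusion}\label{sec:conclusion}

Rio's condition suffices for a dimension-free matrix Bernstein inequality. In particular, the hypotheses abandoned by \citet{nai25} give the rate of independent bounded data, with $\kappa^2+\Gamma$ in place of $\kappa^2$.

We have not optimized the constants, which are large. The matrix $V$ bounds each summand separately, and we do not know whether a bound on the average of $\E[M_\ell^2+\Gamma|M_\ell|]$ would suffice, as it does under independence. Finally, Assumption~\ref{asm:rio} is an almost sure condition. It allows heavy-tailed observation noise, but in general it does not allow unbounded innovations in an autoregression.

\appendix

\section{Proofs for Examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix $\ell$. In Example~\ref{ex:cbs}, let $X_k'$ be obtained from $X_k$ by replacing $(\xi_j)_{j\le\ell}$ with an independent copy. Put $M_k'=(X_k'+\varepsilon_k)(X_k'+\varepsilon_k)^\top$. Then $(M_k')_{k>\ell}$ is a copy of $(M_k)_{k>\ell}$ independent of $(\xi_j,\varepsilon_j)_{j\le\ell}$, and
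\[
\|M_k-M_k'\|\le2(B_X+\|\varepsilon_k\|)\|X_k-X_k'\|\le4B_\xi(B_X+\|\varepsilon_k\|)\sum_{i\ge k-\ell}\alpha_i.
\]
Take conditional expectations and sum over $k>\ell$.

In Example~\ref{ex:phi}, write $g(M_{\ell+1},\ldots,M_n)=g(0,\ldots,0)+\sum_{k>\ell}G_k$, where
\[
G_k=g(0,\ldots,0,M_k,M_{k+1},\ldots,M_n)-g(0,\ldots,0,0,M_{k+1},\ldots,M_n).
\]
Then $G_k$ is a function of $(M_k,\ldots,M_n)$ bounded by $\kappa^2$. Hence $|\E_\ell G_k-\E G_k|\le2\kappa^2\varphi(k-\ell)$.

In Example~\ref{ex:markov}, start a second chain at time $\ell$ from an independent copy of $X_\ell$, and couple each later transition optimally. Given $\mF_\ell$, the expected distance between the chains at time $k$ is at most $D(1-\gamma)^{k-\ell}$. Multiply by $\Lambda$ and sum over $k>\ell$.
\end{proof}

\section{Proofs for Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $N=n/m$ and $q=\mu/\kappa^2$. Take $N$ independent diagonal matrices whose diagonal entries are $\kappa^2$ times independent Bernoulli$(q)$ variables. Repeat each matrix $m$ times in succession. Resampling the current block changes at most $m-1$ future matrices, so Assumption~\ref{asm:rio} holds with $\Gamma=(m-1)\kappa^2$.

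We use the reverse Chernoff bound of \citet{ky}: if $q,\epsilon\in(0,1/2]$ and $\epsilon^2qN\ge3$, then the average of $N$ independent Bernoulli$(q)$ variables is at least $(1+\epsilon)q$ with probability at least $\exp(-9\epsilon^2qN)$. Define $\epsilon>0$ by $9\epsilon^2qN=\log p+t$. This is admissible, because $qN=n\mu/(\kappa^2+\Gamma)$. Since the $p$ coordinates are independent, the deviation is at least $\epsilon\mu$ with probability at least $1-(1-e^{-t}/p)^p\ge e^{-t}/2$. The number $\epsilon\mu$ is the stated lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
We adapt the idea of the counterexamples of \citet{ntv} and \citet{nptv}. Decompose $\R^p$ into $n$ orthogonal subspaces of dimension $n$, with projections $\Pi_1,\ldots,\Pi_n$. Let the $\xi_j$ be independent, with $\xi_j$ uniform on the unit sphere of the $j$th subspace. Put $\mF_\ell=\sigma(\xi_1,\ldots,\xi_\ell)$ and
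\[
X_k=\sum_{j=1}^k\frac{\xi_j}{k-j+1},\qquad M_k=X_kX_k^\top+\frac1nI_p-\E[X_kX_k^\top].
\]
We have $\|X_k\|^2\le\pi^2/6$ and $\E[X_kX_k^\top]=n^{-1}\sum_{j\le k}(k-j+1)^{-2}\Pi_j\preceq I_p/n$. Hence $0\preceq M_k\preceq3I_p$ and $\E M_k=I_p/n$.

(Step 1: scalar projections)
Fix $\ell$, and define $X_k'$ and $M_k'$ by replacing $\xi_1,\ldots,\xi_\ell$ with independent copies. Hilbert's inequality states that the matrix $(1/(i+i'))_{i,i'\ge1}$ has norm at most $\pi$. For $j\le\ell<k$, write $k-j+1=(k-\ell)+(\ell+1-j)$. Then, for every unit vector $u$,
\[
\sum_{k>\ell}\langle u,X_k-X_k'\rangle^2\le4\pi^2,\qquad\sum_{k>\ell}\E_\ell\langle u,X_k\rangle^2\le\pi^2+1,\qquad\sum_{k>\ell}\E_\ell\langle u,X_k'\rangle^2\le1.
\]
Since $u^\top(M_k-M_k')v=\langle u,X_k-X_k'\rangle\langle v,X_k\rangle+\langle u,X_k'\rangle\langle v,X_k-X_k'\rangle$, the Cauchy--Schwarz inequality gives
\[
\sum_{k>\ell}\E_\ell|u^\top(M_k-M_k')v|\le2\pi\big(\sqrt{\pi^2+1}+1\big)\le28.
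\]
This proves (i), by Lemma~\ref{lem:coupling} in dimension one.

(Step 2: the norm)
The $\xi_j$ are orthonormal, so $u=n^{-1/2}\sum_j\xi_j$ is a unit vector. It satisfies
\[
\sum_{k=1}^n\langle u,X_k\rangle^2=\frac1n\sum_{k=1}^n\Big(\sum_{i=1}^k\frac1i\Big)^2\ge\frac12\log^2(n/2).
\]
Since $\sum_k\E[X_kX_k^\top]\preceq I_p$, claim (ii) follows.
\end{proof}

\end{document}
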